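\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsfonts}
\usepackage{amsmath}
\newcommand{\sinc}{\operatorname{sinc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Consistency and optimal rates of cross-spectrum estimation for a
non-bandlimited process sampled with a minimum spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
A non-bandlimited spectrum can be estimated consistently from Poisson samples,
or from uniform samples taken at a growing rate, but both schemes need samples
that are arbitrarily close together. In this paper, we determine what can be
estimated from $n$ samples that must be at least $d$ apart, their times being
chosen in any manner independent of the process. We consider stationary
processes whose covariances are $O(|t|^{-q-1})$ with $q\ge1$, whose fourth
order cumulants are summable, and whose power beyond the frequency $s$ is
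$O(e^{-W(s)})$ for a given non-decreasing function $W$. It is shown that
spectra and cross-spectra can be estimated consistently over this class if and
only if $\int_1^\infty W(s)s^{-2}ds=\infty$. When this holds and $W$ is
concave, an explicit formula gives the minimax error at a fixed frequency up to
a power of $\log n$. For $W(s)=\alpha s$, the minimax root mean square error
has the exact order $n^{-q/(2q+1)}+n^{-\gamma}(\log n)^{-1-\gamma}$, where
$\gamma=\frac2\pi\arctan e^{-\pi d/(2\alpha)}$. For bandlimited processes, the
largest bandwidth that permits consistency at a fixed frequency is
asymptotically $(\log n)/(2d)$. The upper bounds are attained by an explicit
modification of the smoothed periodogram. With undersmoothing and conditions on
the higher cumulants, this estimator is asymptotically normal and yields
confidence intervals.

{\it Keywords:} Power spectral density, aliasing, dead time, minimax rate,
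logarithmic integral, asymptotic confidence interval.

\section{Introduction}
The spectral density of a continuous time stationary process has to be
estimated from finitely many samples, and what can be learnt about it depends
on where they are taken. Uniform sampling at a fixed rate confounds every
frequency with its aliases. There are two standard remedies. The first is to
sample at random times (Shapiro and Silverman, 1960). With Poisson sampling and
a spectrum of smoothness $q$, a smoothed periodogram has error of order
$n^{-q/(2q+1)}$ (Masry, 1978). The second is to sample uniformly at a rate that
grows with the sample size. Srivastava and Sengupta (2010a, 2010b) established
consistency and asymptotic normality under this `shrinking asymptotics'.

Both remedies need pairs of samples that are arbitrarily close together. An
instrument, however, has a dead time $d>0$ after each reading. The resulting
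bias of the usual estimator is well documented in laser Doppler anemometry
(Buchhave et al., 2014). Srivastava and Sengupta (2010a) raised the question of
how to estimate a spectrum under this constraint. They later showed that no
point process scheme obeying it is alias-free for the class of all spectra,
although some are alias-free for bandlimited spectra (Srivastava and Sengupta,
2011a). Estimation in the bandlimited case is taken up in Srivastava and
Sengupta (2011b), and we claim no novelty for consistency at a fixed bandwidth.
As far as we know, it has remained open which non-bandlimited spectra can be
estimated under the constraint, and how accurately.

We answer the first question for every class defined by a bound on the tail of
the spectrum. We answer the second up to a power of $\log n$ when the bound is
log-convex, and up to a constant when it is exponential. The exponential case
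is of particular interest, since such tails are associated with signals whose
singularities stay off the real time axis, as in models of turbulent and
chaotic flow (Frisch and Morf, 1981). It turns out that the rate of Poisson
sampling then survives up to a critical dead time. Beyond it, the rate is a
smaller power of $n$, and no choice of sampling times or estimator can improve
it.

The covariance is never observed at lags $0<|t|<d$, so the problem is one of
extrapolation into a gap. The role of the logarithmic integral in uniqueness
across a gap goes back to Paley and Wiener, Ingham, Levinson and Beurling (see
Koosis, 1988). Power laws for noisy analytic continuation are known in
deterministic settings (Demanet and Townsend, 2019; Batenkov et al., 2019;
Trefethen, 2020), and the functional that governs our rates is an analogue of
that of Mhaskar and Saff (1985) for weighted polynomials. Our contribution is
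an explicit lag window that fills the gap at a cost given by this functional,
together with lower bounds that hold for all sampling schemes.

Let ${\bf X}=(X_1,\ldots,X_r)$ be a real, zero mean, mean square continuous
stationary process, and let
$$C_{a_1a_2}(t)=E[X_{a_1}(s+t)X_{a_2}(s)],\qquad
\phi_{a_1a_2}(\lambda)=\frac1{2\pi}\int C_{a_1a_2}(t)e^{-it\lambda}dt .$$
A {\it sampling scheme} is a set of recorded times $t_1<\cdots<t_n$ with
$t_{j+1}-t_j\ge d$, either deterministic or random and independent of
${\bf X}$. All the components are read at these times.

For our estimator, the gaps $t_{j+1}-t_j$ are independent, each being $d$ plus
an exponential variable of fixed rate $\beta$. This is Poisson sampling with
dead time, and its average rate is $\rho=(d+1/\beta)^{-1}$. Let $p_m$ be the
density of a sum of $m$ gaps, $h=\sum_{m\ge1}p_m$ and
$H_n=\sum_{m<n}(n-m)p_m$. Writing $t_{jk}=t_j-t_k$, we define
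\begin{equation}\label{est}
\begin{split}
\widehat\phi_{a_1a_2}(\lambda)={}&\frac{\kappa}{2\pi n}\sum_{j=1}^n
X_{a_1}(t_j)X_{a_2}(t_j)\\
&+\frac1{2\pi}\sum_{0<|t_{jk}|\le nd/2}
\frac{K(b_nt_{jk})-D(t_{jk})}{H_n(|t_{jk}|)}
X_{a_1}(t_j)X_{a_2}(t_k)e^{-it_{jk}\lambda},
\end{split}
\end{equation}
where $K$ is a covariance averaging kernel and $b_n$ is its bandwidth. The
function $D$ and the number $\kappa$ correct for the missing lags.

In Section~2, we specify the correction and characterize the classes over which
consistency is possible. Section~3 gives the asymptotic distribution of
(\ref{est}), and Section~4 the optimal rate of convergence. In Section~5, we
work out exponential, bandlimited and borderline tails. The proofs are
collected in the appendix.

\section{Consistency}
We fix constants $M>0$ and $q\ge1$, and a bounded, non-increasing, integrable
function $g\ge0$ on $[0,\infty)$. The following assumptions are made for all
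choices of the components.

\bigskip
{\sc Assumption 1.} $|C_{a_1a_2}(t)|\le M(1+|t|)^{-q-1}$ for all $t$.

\bigskip
{\sc Assumption 2.} $\int_{|\mu|>s}\phi_{aa}(\mu)d\mu\le Me^{-W(s)}$ for all
$s\ge0$, where $W:[0,\infty)\to[0,\infty]$ is non-decreasing and $W(0)=0$.

\bigskip
{\sc Assumption 3.} The fourth moments are finite, and
$$|cum[X_{a_1}(t+s_1),X_{a_2}(t+s_2),X_{a_3}(t+s_3),X_{a_4}(t)]|
\le g(|s_1|)g(|s_2|)g(|s_3|).$$

\bigskip
{\sc Assumption 4.} The kernel $K$ is even and Lipschitz, takes values in
$[0,1]$, equals 1 on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.
Further, $b_n\to0$ and $nb_n\to\infty$.

\bigskip
We denote by ${\cal P}(W)$ the class of processes satisfying Assumptions 1--3.
For $y\ge1$ and $N\ge0$, let
\begin{equation}\label{J}
J(y,N)=\frac2\pi\int_0^{\pi/2}\min\{W(y\sec\theta),N\}\,d\theta-dy,
\qquad J_n=\max_{y\ge1}J(y,\tfrac12\log n).
\end{equation}

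Suppose that the frequencies of interest lie in $[-\lambda_0,\lambda_0]$. Given
the tuning constants $y$ and $N$, which may depend on $n$, put
$y_0=y+\lambda_0$ and $Q_0(s)=\min\{W(s-\lambda_0),N\}$ for $s\ge y_0$. The
function
$$\Gamma(\zeta)=\frac{2\zeta}{\zeta+iy_0}\exp\left\{id\zeta+\frac{2\zeta}{\pi i}
\int_0^\infty\frac{Q_0(\sqrt{x^2+y_0^2})}{x^2-\zeta^2}dx\right\}$$
is bounded and analytic for $\im\zeta>0$. Using its boundary values at
$\xi=\sqrt{s^2-y_0^2}$, and writing $\sinc x=\sin x/x$, we set
$$\ell(s)=\frac{2y_0\re\Gamma(\xi)}{\pi s\xi\,\Gamma(iy_0)},\qquad
D(t)=\int_{y_0}^\infty\ell(s)\sinc(st)\,ds,\qquad
\kappa=\pi\int_{y_0}^\infty\frac{\ell(s)}s\,ds.$$
This choice has two purposes. First, $D=1$ on $[-d,d]$, so that the lag window
$K(b_nt)-D(t)$ vanishes at the missing lags. Second, $D$ is a mixture of ideal
low pass windows with high cut-off frequencies. Each of them measures the total
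power, which is observable at lag zero, less a tail, which is small.

\bigskip{\sc Theorem~1.} {\em Under Assumption 4, for all large $n$, all
$|\lambda|\le\lambda_0$ and all processes in ${\cal P}(W)$,
$$\left\{E|\widehat\phi_{a_1a_2}(\lambda)-\phi_{a_1a_2}(\lambda)|^2\right\}^{1/2}
\le c\left\{b_n^q+(nb_n)^{-1/2}+\varepsilon_n\right\},$$
where
$$\varepsilon_n=\frac{e^{-J(y,N)}}y\left(1+\frac{e^N}{\sqrt{ny}}\right)$$
and the constant $c$ does not depend on $W$, $y$ or $N$.}
\bigskip

In particular, $N=\frac12\log n$ and the maximizing $y$ in (\ref{J}) give
$\varepsilon_n\le2e^{-J_n}$. The next theorem shows that this estimator is
consistent over ${\cal P}(W)$ whenever any estimator is.

\bigskip{\sc Theorem~2.} {\em (a) If
\begin{equation}\label{div}
\int_1^\infty\frac{W(s)}{s^2}\,ds=\infty,
\end{equation}
then $J_n\to\infty$. With the above tuning and under Assumption 4, the mean
square error of (\ref{est}) tends to zero uniformly over ${\cal P}(W)$ and
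$|\lambda|\le\lambda_0$.

(b) If (\ref{div}) fails, then for any $a_1$, $a_2$ and $\lambda$ there are two
Gaussian processes in ${\cal P}(W)$ that have different values of
$\phi_{a_1a_2}(\lambda)$, but whose samples have the same distribution under
every sampling scheme and for every $n$.}
\bigskip

The criterion does not involve $d$. It fails for polynomial tails of any
degree, including those obtained by Butterworth filtering, and it fails for
$W(s)=s/\log^2(e^2+s)$. It holds for $W(s)=s/\log(e^2+s)$.

\section{Asymptotic Normality}
For the limiting distribution, we strengthen Assumption 3.

\bigskip
{\sc Assumption 3A.} All moments are finite. For each $k\ge3$, there is a
bounded, non-increasing, integrable function $g_k$ such that, for all choices
of the components,
$$|cum[X_{a_1}(t+s_1),\ldots,X_{a_{k-1}}(t+s_{k-1}),X_{a_k}(t)]|
\le\prod_{j<k}g_k(|s_j|).$$

\bigskip
The limiting covariance involves the uncorrected smoothed periodogram and its
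limit,
\begin{align*}
\widehat\psi_{a_1a_2}(\lambda)&=\frac1{2\pi n\rho}\sum_{j,k}K(b_nt_{jk})
X_{a_1}(t_j)X_{a_2}(t_k)e^{-it_{jk}\lambda},\\
\psi_{a_1a_2}(\lambda)&=\frac1{2\pi\rho}\left\{C_{a_1a_2}(0)+
\int h(|t|)C_{a_1a_2}(t)e^{-it\lambda}dt\right\}.
\end{align*}

{\sc Theorem~3.} {\em Let Assumptions 1, 2, 3A and 4 hold, let
$|\lambda|\le\lambda_0$, and suppose that
$\sqrt{nb_n}(b_n^q+\varepsilon_n)\to0$. Then the variables
$\sqrt{nb_n}\{\widehat\phi_{a_1a_2}(\lambda)-\phi_{a_1a_2}(\lambda)\}$ converge
jointly in distribution to variables $Y_{a_1a_2}=\overline{Y_{a_2a_1}}$, whose
real and imaginary parts are jointly normal with mean zero and
$$E\,Y_{a_1a_2}\overline{Y_{a_3a_4}}=\rho\int K^2(x)dx\,
\left\{\psi_{a_1a_3}\overline{\psi_{a_2a_4}}
+1_{\{0\}}(\lambda)\,\psi_{a_1a_4}\psi_{a_2a_3}\right\},$$
all the functions being evaluated at $\lambda$. Further,
$\widehat\psi_{a_1a_2}(\lambda)\to\psi_{a_1a_2}(\lambda)$ in probability.}
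\bigskip

By Theorem~2, a suitable bandwidth exists whenever (\ref{div}) holds. If
$\psi_{aa}(\lambda)>0$ and $z$ is the appropriate normal quantile, an
asymptotic confidence interval for $\phi_{aa}(\lambda)$ is
$$\widehat\phi_{aa}(\lambda)\pm z\,\widehat\psi_{aa}(\lambda)
\left[\frac{\{1+1_{\{0\}}(\lambda)\}\rho\int K^2}{nb_n}\right]^{1/2}.$$
Intervals for the real and imaginary parts of the cross-spectra are obtained in
the same way.

\section{Optimal rate of convergence}
We now optimize over the sampling scheme as well as the estimator. For fixed
$a_1$, $a_2$ and $\lambda$, let
$$R_n(W)=\inf_{\rm schemes}\ \inf_{\widetilde\phi}\ \sup_{{\cal P}(W)}
\left\{E|\widetilde\phi-\phi_{a_1a_2}(\lambda)|^2\right\}^{1/2},$$
where $\widetilde\phi$ is any function of the sampling times and the samples.

\bigskip
{\sc Assumption 2A.} The function $W$ is finite, continuous and concave, and
satisfies (\ref{div}).

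\bigskip{\sc Theorem~4.} {\em Under Assumption 2A, there are positive constants
$c$, $c'$ and $k$ such that, for all large $n$,
$$c\left\{n^{-\frac q{2q+1}}+(\log n)^{-k}e^{-J_n}\right\}\le R_n(W)\le
c'\left\{n^{-\frac q{2q+1}}+e^{-J_n}\right\}.$$
The upper bound holds for every $W$, and is attained by (\ref{est}).}
\bigskip

The first term is the rate of Poisson sampling, and the second is the price of
the dead time. The lower bound covers all deterministic and random schemes, so
that no arrangement of the sampling times can beat Poisson sampling with dead
time by more than a power of $\log n$. Note that the estimator uses the
knowledge of $W$ and $q$. We do not study adaptation to them, or sampling times
that depend on the observed values.

\section{Examples}
For exponential tails, the logarithmic gap of Theorem~4 can be closed. We write
$\asymp$ when the ratio of the two sides is bounded away from zero and
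infinity.

\bigskip{\sc Theorem~5.} {\em If $W(s)=\alpha s$ with $\alpha>0$, then
$$R_n(W)\asymp n^{-\frac q{2q+1}}+n^{-\gamma}(\log n)^{-1-\gamma},\qquad
\gamma=\frac2\pi\arctan e^{-\frac{\pi d}{2\alpha}}.$$
The rate is attained by (\ref{est}) with $b_n=n^{-1/(2q+1)}$,
$N=\frac12\log(n\log n)$ and $y=N\sin(\pi\gamma)/\alpha$.}
\bigskip

Thus, the rate of Poisson sampling is retained if and only if
$$d\le\frac{2\alpha}\pi\log\cot\frac{\pi q}{4q+2}.$$
This critical dead time is about $0.35\alpha$ for $q=1$ and $0.20\alpha$ for
$q=2$. If $W(s)/s\to\infty$, as for Gaussian tails, the rate is retained for
every $d$.

Next, consider the processes of bandwidth $B$. They correspond to the function
$W_B$ that equals 0 on $[0,B)$ and $\infty$ on $[B,\infty)$.

\bigskip{\sc Theorem~6.} {\em Let $dB_n/\log n\to\vartheta>0$. If
$\vartheta<\frac12$, then
$$R_n(W_{B_n})=n^{-\min\{\frac q{2q+1},\ \frac12-\vartheta\}+o(1)}.$$
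If $\vartheta>\frac12$, then $\liminf_nR_n(W_{B_n})>0$.}
\bigskip

Uniform sampling with spacing $d$ avoids aliasing up to the Nyquist bandwidth
$\pi/d$. For estimation at a fixed frequency, Theorem~6 says that irregular
sampling raises the admissible bandwidth to $(\log n)/(2d)$, and no further.

Finally, near the boundary of (\ref{div}) the rate is slower than any power of
$n$, and Theorem~4 still identifies it.

\bigskip{\sc Corollary~1.} {\em If $W(s)=\alpha s/\log(e^2+s)$, then
$R_n(W)=\exp\{-(\log n)^{\sigma+o(1)}\}$, where
$\sigma=e^{-\pi d/(2\alpha)}$.}

\section*{Appendix}\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We write $C$ and $\phi$ for $C_{a_1a_2}$ and $\phi_{a_1a_2}$, and $c$ for
positive constants that do not depend on $n$ and may change from line to line.
We fix a smooth, even probability density $\varphi$ supported in $[-1,1]$ with
$\varphi(0)>0$, and put $\varphi_1(t)=\int\varphi(\mu)e^{it\mu}d\mu$. For
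$y>0$, one of the two roots $\sqrt{z^2\pm y^2}$ is within $y$ of $z$, so that
\begin{equation}\label{root}
|\im\sqrt{z^2\pm y^2}|\le|\im z|+y.
\end{equation}

\medskip{\sc Proof of Theorem~1.} Let $J=J(y,N)$. By Plancherel's theorem and
Lemma~1 below,
$$\Delta^2:=\int_{|t|\ge d}D^2(t)dt\le\frac1{d^2}\int t^2D^2(t)dt
=\frac\pi{d^2}\int_{y_0}^\infty\frac{\ell^2(s)}{s^2}ds\le ce^{2N-2J}y^{-3}.$$
Hence $\Delta/\sqrt n\le c\varepsilon_n$. Since
$\int\sinc(st)C(t)e^{-it\lambda}dt=\frac\pi s\int_{|\mu-\lambda|\le s}\phi(\mu)d\mu$,
we have
\begin{equation}\label{ident}
\int D(t)C(t)e^{-it\lambda}dt=\kappa C(0)-\pi\int_{y_0}^\infty\frac{\ell(s)}s
\int_{|\mu-\lambda|>s}\phi(\mu)\,d\mu\,ds.
\end{equation}
Applied to $C=\varphi_1$ and $\lambda=0$, this identity gives
$\kappa=\int D\varphi_1$, because $y_0\ge1$. Thus $|\kappa|\le c(1+\Delta)$.

Let $n$ be so large that $2/(nd)\le b_n\le1/(2d)$. Then $K(b_nt)-D(t)=0$ for
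$|t|\le d$, and Lemma~2 below and (\ref{ident}) give
\begin{align*}
2\pi E\widehat\phi(\lambda)={}&\int K(b_nt)C(t)e^{-it\lambda}dt
+\pi\int_{y_0}^\infty\frac{\ell(s)}s\int_{|\mu-\lambda|>s}\phi(\mu)\,d\mu\,ds\\
&+\int_{|t|>nd/2}D(t)C(t)e^{-it\lambda}dt.
\end{align*}
The first term is $2\pi\phi(\lambda)+O(b_n^q)$ by Assumption 1. In the second,
the inner integral is at most $Me^{-Q_0(s)}$ in modulus, because
$|\phi_{a_1a_2}|\le(\phi_{a_1a_1}+\phi_{a_2a_2})/2$. By Lemma~1, this term is
bounded by $ce^{-J}y_0\int_{y_0}^\infty s^{-3}ds\le ce^{-J}/y$. The third term
is at most $c\Delta/\sqrt n$ by the Cauchy--Schwarz inequality. The bias is
therefore at most $c(b_n^q+\varepsilon_n)$. By Lemma~2, the variance is at most
$c(b_n^{-1}+\Delta^2+\kappa^2)/n\le c\{(nb_n)^{-1}+\varepsilon_n^2\}$.
\hfill$\Box$

\bigskip{\sc Lemma~1.} {\em We have $D(t)=1$ for $|t|\le d$, and
$$|\ell(s)|\le\frac{4y_0}{\pi s^2}\,e^{Q_0(s)-J(y,N)+d\lambda_0}
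\quad\mbox{for almost all }s>y_0.$$}

{\sc Proof of Lemma~1.} The real part of the integral term in the definition of
$\Gamma$ is the Poisson integral of the bounded even function
$Q_0(\sqrt{x^2+y_0^2})$. Hence $e^{-id\zeta}\Gamma(\zeta)$ is bounded in the
upper half plane. For almost all $\xi>0$, with $s=\sqrt{\xi^2+y_0^2}$, we have
$\Gamma(-\xi)=\overline{\Gamma(\xi)}$ and $|\Gamma(\xi)|=2\xi e^{Q_0(s)}/s$.
Also,
$$\log\Gamma(iy_0)=\frac2\pi\int_0^{\pi/2}Q_0(y_0\sec\theta)d\theta-dy_0
\ge J(y,N)-d\lambda_0,$$
since $y_0\sec\theta-\lambda_0\ge y\sec\theta$. This proves the bound on
$\ell$.

For $|t|\le d$, the function $\sinc(t\sqrt{\zeta^2+y_0^2})$ is entire and
equals 1 at $\zeta=iy_0$. By (\ref{root}), its product with $\Gamma$ is bounded
in the upper half plane. Poisson's formula gives
$$\Gamma(iy_0)=\int_0^\infty\frac{2y_0}{\pi(\xi^2+y_0^2)}\re\Gamma(\xi)\,
\sinc\left(t\sqrt{\xi^2+y_0^2}\right)d\xi.$$
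On changing the variable from $\xi$ to $s$, this becomes $D(t)=1$.\hfill$\Box$

\bigskip{\sc Lemma~2.} {\em Let Assumptions 1 and 3 hold, and let $f$ be a
bounded function that vanishes outside $d\le|t|\le nd/2$. Put
$G_{jk}=f(t_{jk})/H_n(|t_{jk}|)$ on this range and $G_{jk}=0$ otherwise. Then
$S=\sum_{j,k}G_{jk}X_{a_1}(t_j)X_{a_2}(t_k)$ has mean $\int fC$ and variance at
most $cn^{-1}\int|f|^2$. Further, $n^{-1}\sum_jX_{a_1}(t_j)X_{a_2}(t_j)$ has
mean $C(0)$ and variance at most $c/n$.}

\medskip{\sc Proof of Lemma~2.} The sampling times are obtained from a Poisson
process of rate $\beta$ by discarding the points that fall within $d$ of the
last retained point. A point with no other Poisson point in the preceding
interval of length $d$ is retained. Hence $\beta e^{-\beta d}\le h(t)\le\beta$
for $t>d$. As $p_m(t)=0$ for $m>t/d$,
\begin{equation}\label{Hn}
(n-t/d)h(t)\le H_n(t)\le nh(t).
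\end{equation}
The expected density of the lags $t_{jk}$, $j\ne k$, is $H_n(|t|)$. This gives
the mean of $S$, and also
$$E\sum|G_{jk}|^2=\int|f|^2/H_n\le cn^{-1}\int|f|^2.$$

Let $T$ denote the sampling times. Given $T$, the covariance of two of the
products $X_{a_1}(t_j)X_{a_2}(t_k)$ is the sum of two products of covariances
and a fourth order cumulant. Since $|t_{jk}|\ge|j-k|d$, Assumptions 1 and 3
show that the covariance matrix of these $n^2$ products has absolute row sums
bounded by a constant. Hence $Var(S|T)\le c\sum|G_{jk}|^2$ for any weights
determined by $T$. This also proves the last assertion.

It remains to deal with $E(S|T)=\sum G_{jk}C(t_{jk})$. Among the terms with
$|j-k|=m$, two are independent if their smaller indices differ by at least $m$,
and $|C(t_{jk})|\le cm^{-2}$. By Minkowski's inequality,
\begin{equation}\label{cm}
\{Var\,E(S|T)\}^{1/2}\le c\sum_{m\ge1}m^{-3/2}
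\Big(E\sum_{|j-k|=m}|G_{jk}|^2\Big)^{1/2},
\end{equation}
which is at most $c(E\sum|G_{jk}|^2)^{1/2}$.\hfill$\Box$

\medskip{\sc Proof of Theorem~2.} (a) As $N\to\infty$, the quantity $J(1,N)+d$
increases to $\frac2\pi\int_1^\infty W(s)s^{-1}(s^2-1)^{-1/2}ds=\infty$. The
rest follows from Theorem~1.

(b) We use the classical infinite product of sine kernels. Put
$\Omega(s)=W(s+2)+2\log(1+s)$ and $n_k=\lceil\Omega(2^{k+1})\rceil$, so that
$\sum n_k2^{-k}<\infty$. Choose $k_0$ so large that
$\delta=e\sum_{k\ge k_0}n_k2^{-k}$ is less than $d/3$ and $1/(1+|\lambda|)$.
Then
$$F(\mu)=\prod_{k\ge k_0}\{\sinc(e2^{-k}\mu)\}^{n_k}$$
is the characteristic function of a symmetric distribution on
$[-\delta,\delta]$, and $F(\lambda)>0$. For $2^k\le|\mu|\le2^{k+1}$ and
$k\ge k_0$, we have $|F(\mu)|\le e^{-n_k}$. Hence
$|F(\mu)|\le ce^{-\Omega(|\mu|)}$ everywhere. Choose $\tau\in(d/3,2d/3)$ with
$\cos\tau\lambda\ne0$, and let $v(\mu)=F(\mu)\cos\tau\mu$. The Fourier transform
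of $v$ is bounded and vanishes at zero and for $|t|\ge d$. Now apply Lemma~3
below with $w=ce^{-\Omega}$.\hfill$\Box$

\bigskip{\sc Lemma~3.} {\em Let $v$ be real, even and continuous, let
$u(t)=\int v(\mu)e^{it\mu}d\mu$, and let $W(2\pi/d+2)\le A<\infty$. Suppose that
\begin{itemize}
\item[(i)] $|v(\mu)|\le w(|\mu|)$, where $w$ is non-increasing and
$\int_s^\infty w((\mu-2)_+)d\mu\le Ae^{-W(s)}$ for all $s\ge0$;
\item[(ii)] $|u(t)|\le A(1+|t|)^{-q-1}$;
\item[(iii)] $u^2(0)+\sum_{m\ge1}\sup_{|t|\ge md}u^2(t)\le A/n$.
\end{itemize}
Then $R_n(W)\ge c|v(\lambda)|$, where $c$ depends only on $A$, $M$, $q$ and $d$.
If the left side of (iii) is zero and $v(\lambda)\ne0$, the conclusion of
Theorem~2(b) holds.}

\medskip{\sc Proof of Lemma~3.} Let $w_1=w+1_{[0,2\pi/d]}$, and let $\phi_0$ be
the convolution of $w_1((|\cdot|-1)_+)$ with $\varphi$. Then
$$w_1(|\mu|)\le\phi_0(\mu)\le w_1((|\mu|-2)_+),$$
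and the Fourier transform of $\phi_0$ is bounded by $c|\varphi_1|$. For a small
constant $\eta>0$, the functions $\phi_\pm=\eta(\phi_0\pm v/2)$ are therefore
spectral densities satisfying Assumptions 1 and 2. Both are at least $\eta/2$
on $[-2\pi/d,2\pi/d]$. Let $Z_+$ and $Z_-$ be independent Gaussian processes
with these spectra.

If $a_1=a_2$, we compare the hypotheses $X_{a_1}=Z_+$ and $X_{a_1}=Z_-$. If
$a_1\ne a_2$, we compare $(X_{a_1},X_{a_2})=(Z_++Z_-,Z_+-Z_-)/\sqrt2$ with the
pair obtained by interchanging $Z_+$ and $Z_-$. The other components are zero.
In both cases, the two values of $\phi(\lambda)$ differ by $\eta|v(\lambda)|$.

Given the sampling times, let $\Sigma_\pm$ be the covariance matrices of the
samples of $Z_\pm$. The inequality of Ingham (1936) states that, for times at
least $d$ apart and $B>\pi/d$,
$$\int_{-B}^B\Big|\sum_jx_je^{it_j\mu}\Big|^2d\mu\ge c_{B,d}\sum_j|x_j|^2.$$
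Hence the eigenvalues of $\Sigma_\pm$ are at least $c$. The entries of
$\Sigma=\Sigma_+-\Sigma_-$ are $\eta u(t_{jk})$, and by (iii) their squares sum
to at most $2A\eta^2$. In both cases, the Kullback--Leibler divergence between
the hypotheses is at most
$\frac12{\rm tr}(\Sigma_-^{-1}\Sigma\Sigma_+^{-1}\Sigma)\le c$. The bound is
unchanged on averaging over the sampling times. If the divergence is at most
$c$, every test has an error probability of at least $e^{-c}/4$ (Tsybakov,
2009, Theorem 2.2). This gives the first assertion. In the situation of the
second, $\Sigma=0$.\hfill$\Box$

\medskip{\sc Proof of Theorem~3.} Write $b=b_n$ and $K_{jk}=K(bt_{jk})$. By the
proof of Theorem~1, the bias of (\ref{est}) and the standard deviations of the
terms involving $D$ and $\kappa$ are $o((nb)^{-1/2})$. The renewal density
theorem gives $h(t)\to\rho$ as $t\to\infty$. By (\ref{Hn}),
$$\int_d^{1/b}\{1-H_n(t)/(n\rho)\}^2dt=o(1/b).$$
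By Lemma~2, replacing $H_n$ by $n\rho$ and adding the terms $j=k$ thus changes
the centred estimator by $o_P((nb)^{-1/2})$. It suffices to find the limit of
$\sqrt{nb}(\widehat\psi-E\widehat\psi)$. Put
$S_{a_1a_2}=2\pi n\rho\,\widehat\psi_{a_1a_2}(\lambda)$. By (\ref{cm}),
$E(S_{a_1a_2}|T)-ES_{a_1a_2}=O_P(\sqrt n)$, which is negligible compared with
$\sqrt{n/b}$. We may therefore argue conditionally on $T$. Note that
$\sum_kK_{jk}\le c/b$.

The conditional covariance of $S_{a_1a_2}$ and $S_{a_3a_4}$ is
$$\sum_{j,k,l,m}K_{jk}K_{lm}e^{-i\lambda(t_{jk}-t_{lm})}
\{C_{a_1a_3}(t_{jl})C_{a_2a_4}(t_{km})+C_{a_1a_4}(t_{jm})C_{a_2a_3}(t_{kl})\}
+O(n),$$
where the remainder comes from the fourth order cumulants. Consider the first
product. Restricting the sum to $|l-j|\le L$ and $|m-k|\le L$ changes it by at
most $cn/(bL)$. For fixed $L$, replacing $K_{lm}$ by $K_{jk}$ then changes it by
$O(n)$, because $K$ is Lipschitz and the covariances are $O(1/|t|)$. What
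remains is $\sum_{j,k}K_{jk}^2Z_j\overline{Z_k'}$, where
$$Z_j=\sum_{|l-j|\le L}C_{a_1a_3}(t_{jl})e^{-i\lambda t_{jl}}$$
and $Z_k'$ is defined likewise from $C_{a_2a_4}$.

The inner sum over $k$ is $O(1/b)$ and depends only on the gaps whose indices
are within $O(1/b)$ of $j$. The variance of the double sum is therefore
$O(n/b^3)=o(n^2/b^2)$. If $b(j-k)\to x\ne0$, then $K_{jk}\to K(x/\rho)$ in
probability, while $Z_j$ and $Z_k'$ are eventually independent. By dominated
convergence, $b/n$ times the double sum tends in probability to
$\rho\int K^2\cdot EZ\,\overline{EZ'}$, where $Z$ and $Z'$ refer to indices away
from the ends. As $L\to\infty$, we have $EZ\to2\pi\rho\psi_{a_1a_3}$ and
$EZ'\to2\pi\rho\psi_{a_2a_4}$.

The second product is treated in the same way, but carries the extra factor
$e^{-2i\lambda t_{jk}}$. Given the gaps that enter $Z_j$ and $Z_k'$, this factor
has conditional mean of modulus at most $|Ee^{2i\lambda t_{21}}|^{|j-k|-2L}$,
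which tends to zero when $\lambda\ne0$. This yields the stated covariance.

A conditional cumulant of order $\nu\ge3$ of the variables $S$ is a sum over the
indecomposable partitions of a $\nu\times2$ table (Brillinger, 2001, Theorem
2.3.2). We argue as in Srivastava and Sengupta (2010b). The mean being zero,
only partitions with $P\le\nu$ blocks contribute. Choose $P-1$ rows that link
the blocks into a tree, bound the other kernel factors by 1, and sum from the
leaves inwards. Each block contributes a constant by Assumptions 1 and 3A, each
chosen row contributes $c/b$, and the last free index contributes $n$. The
cumulant is thus $O(nb^{1-\nu})$, uniformly in $T$. After scaling by
$(b/n)^{\nu/2}$, it is $O((nb)^{1-\nu/2})\to0$. This proves asymptotic
normality. Finally, $E\widehat\psi\to\psi$ by (\ref{Hn}) and dominated
convergence, so that $\widehat\psi$ is consistent.\hfill$\Box$

\medskip{\sc Proof of Theorem~4.} The upper bound follows from Theorem~1 with
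$b_n=n^{-1/(2q+1)}$. For the first term of the lower bound, use the same $b_n$
and take
$$u(t)=b_n^{q+1}\varphi_1(b_nt)\cos\lambda t,\qquad
v(\mu)=\frac{b_n^q}2\left\{\varphi\Big(\frac{\mu-\lambda}{b_n}\Big)
+\varphi\Big(\frac{\mu+\lambda}{b_n}\Big)\right\}.$$
The left side of (iii) in Lemma~3 is at most $cb_n^{2q+1}=c/n$, condition (ii)
holds, and (i) holds with $w=c1_{[0,|\lambda|+1]}$. Hence
\begin{equation}\label{smooth}
R_n(W)\ge cn^{-q/(2q+1)},
\end{equation}
where $c$ depends on $W$ only through a bound on $W(|\lambda|+2\pi/d+3)$.

For the second term, let $N=\frac12\log n$ and $Q=\min\{W,N\}$, and define
$\Lambda$ by $W(\Lambda)=N$. Both $W$ and $Q$ are concave and vanish at zero,
and so are subadditive. Let $F_0$ and $k_1$ be as in Lemma~5 below. With
$\delta=1/N$ and an integer $k\ge k_1+3$, put
$$F(z)=\delta^ke^{-J_n}F_0((1-\delta)z)\{\sinc(\delta dz/k)\}^k.$$
This function has exponential type at most $d$. Let $z=x+i\eta$ with
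$|\eta|\le1$. Then $\delta|\sinc(\delta dz/k)|\le c/(1+|x|)$, and concavity gives
$Q((1-\delta)|x|)\ge Q(|x|)-1$. Hence $|F(z)|\le c(1+|x|)^{-3}e^{-Q(|x|)}$. By
Cauchy's estimates and subadditivity, each derivative of $F$ obeys a bound of
the same form on the real line. Further, $W(|x|+2)\le Q(|x|)+W(3)$ for
$|x|\le\Lambda+1$. Thus Lemma~4 below applies. Since $\delta^{-k}e^{J_n}F\to1$
uniformly on compact subsets of the plane, we get
$R_n(W)\ge cN^{-k}e^{-J_n}$.\hfill$\Box$

\bigskip{\sc Lemma~4.} {\em Let $F$ be a real, even, entire function of
exponential type at most $d$. Let $\Lambda\ge|\lambda|$ and
$W(2\pi/d+2)\le A$. Suppose that, for real $x$ and all integers $0\le j\le q+3$,
\begin{align*}
(1+|x|)^3|F^{(j)}(x)|&\le Ae^{-W(|x|+2)}&&\mbox{if }|x|\le\Lambda+1,\\
(1+|x|)^3|F^{(j)}(x)|&\le An^{-1/2}&&\mbox{if }|x|\ge\Lambda.
\end{align*}
Then $R_n(W)\ge c|F(\lambda)+\lambda F'(\lambda)|$, where $c$ depends only on
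$A$, $M$, $q$ and $d$.}

\medskip{\sc Proof of Lemma~4.} Let $G(x)=\{xF(x)\}'$. By the Paley--Wiener
theorem, its Fourier transform vanishes for $|t|\ge d$. It also vanishes at
zero, because $\int G=0$. Let $\chi$ be a smooth, even function with values in
$[0,1]$, equal to 1 for $|x|\le\Lambda$ and to 0 for $|x|\ge\Lambda+1$, whose
derivatives are bounded independently of $\Lambda$. We apply Lemma~3 to
$v=G\chi$. Condition (i) holds with $w(\mu)=c(1+\mu)^{-2}e^{-W(\mu+2)}$.
Condition (ii) follows from $\lceil q\rceil+1$ integrations by parts. At $t=0$
and for $|t|\ge d$, the function $-u$ coincides with the transform of
$G(1-\chi)$. Two integrations by parts bound it there by
$cn^{-1/2}(1+|t|)^{-2}$, which gives (iii).\hfill$\Box$

\bigskip{\sc Lemma~5.} {\em Let Assumption 2A hold, and let
$Q=\min\{W,\frac12\log n\}$. For all large $n$, there is a real, even, entire
function $F_0$ of exponential type at most $d$ such that
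$$|F_0(x+i\eta)|\le c(1+|x|)^{k_1}e^{J_n-Q(|x|)}\quad\mbox{for }|\eta|\le1,$$
where $c$ and $k_1$ do not depend on $n$. Further, $F_0\to1$ uniformly on
compact subsets of the plane as $n\to\infty$.}

\medskip{\sc Proof of Lemma~5.} We first construct a subharmonic function with
the required size, and then replace its Riesz measure by zeros.

The function $J(y)=J(y,\frac12\log n)$ is concave, with derivative
\begin{equation}\label{deriv}
J'(y)=\frac2\pi\int_y^\infty\frac{Q'(s)}{\sqrt{s^2-y^2}}\,ds-d.
\end{equation}
By (\ref{div}) and integration by parts, $\int_1^\infty W'(s)s^{-1}ds=\infty$.
Hence $J'(y)\to\infty$ for each fixed $y$ as $n\to\infty$. From now on, $y$
denotes the maximizer in (\ref{J}). It tends to infinity, and $J'(y)=0$ for
large $n$.

Put $\widetilde Q(\xi)=Q(s)$, where $s=\sqrt{\xi^2+y^2}$. For $\xi>0$, the ratio
$\widetilde Q'(\xi)/\xi=Q'(s)/s$ is non-increasing and eventually zero. We can
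therefore write $\widetilde Q'(\xi)=2\xi\,\nu((\xi,\infty))$, where $\nu$ is a
positive measure of bounded support and total mass $|\nu|=Q'(y+)/(2y)$. The
equation $J'(y)=0$ becomes $\frac4\pi\int\tau\,\nu(d\tau)=d$. Let $\Pi$ denote
the Poisson integral for the upper half plane, and define
$$V(\zeta)=d|\eta|-\Pi\widetilde Q(\xi+i|\eta|),\qquad\zeta=\xi+i\eta.$$
For $\eta>0$, we have
$\partial_\eta\Pi\widetilde Q=\frac2\pi\re\int_0^\infty
x\widetilde Q'(x)(x^2-\zeta^2)^{-1}dx$. Hence
$$\partial_\eta V(\zeta)=\frac4\pi\re\int\!\!\int_0^\tau
\frac{\zeta^2\,dx}{\zeta^2-x^2}\,\nu(d\tau)
=\frac2\pi\int\left\{\xi\log\left|\frac{\zeta+\tau}{\zeta-\tau}\right|
+\eta\arg\frac{\zeta-\tau}{\zeta+\tau}\right\}\nu(d\tau).$$
Both terms in braces are non-negative. The function $V$ is continuous, harmonic
off the real axis and non-decreasing in $|\eta|$. By Green's formula, each
function $V(\xi+i|\eta|+i\epsilon)$ with $\epsilon>0$ is subharmonic in the
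plane, and hence so is their uniform limit $V$. On the imaginary axis,
\begin{equation}\label{axis}
\partial_\eta V(i\eta)=\frac4\pi\int\eta\arctan(\tau/\eta)\,\nu(d\tau)
\le\min\{d,2|\nu|\eta\}.
\end{equation}

Since $V$ is even, $U(z)=V(\sqrt{z^2-y^2})$ is a well defined, even, continuous
subharmonic function. It is harmonic off the real half lines $|x|\ge y$, and
$U(0)=V(iy)=-J_n$. On these half lines, $U(x)=-Q(|x|)$. For $|x|<y$,
(\ref{axis}) and the concavity of $Q$ give
$$U(x)\le-Q(y)+|\nu|(y^2-x^2)\le-Q(y)+Q'(y+)(y-|x|)\le-Q(|x|).$$
By (\ref{root}), $U(z)\le d(|\im z|+y)$. The Phragm\'en--Lindel\"of principle
now gives $U(x+i)\le d-\Pi Q(x+i)$, where $Q$ is extended as an even function.
By subadditivity, $Q(x)-Q(x+s)\le W(1)(1+\min\{|s|,|x|\})$. Integrating this
against the Poisson kernel, we obtain
\begin{equation}\label{Ubound}
U(x+i)\le-Q(|x|)+c\log(2+|x|).
\end{equation}

The function $U$ is even, subharmonic, at most $O(|z|)$, and harmonic near
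zero. Hadamard's representation (Hayman and Kennedy, 1976, Section 4.2) takes
the form
$$U(z)=-J_n+\int_y^\infty\log|1-z^2/t^2|\,dm(t),$$
where $m$ is non-decreasing and continuous, vanishes on $[0,y]$, and is $O(t)$.
Let $x_j$ be the first point at which $m$ equals $j$, and put
$F_0(z)=\prod_{j\ge1}(1-z^2/x_j^2)$. We compare $\log|F_0|$ with $U$ as in
Koosis (1992, Chapter X). For $z=x+i\eta$ with $\eta\ne0$, let
$f(t)=\log|1-z^2/t^2|$. Integration by parts gives
$$\log|F_0(z)|-U(z)-J_n=\int_0^\infty(m-\lfloor m\rfloor)f'\,dt
\le\int_0^\infty(f')_+\,dt.$$
Now $e^{2f}$ is quadratic in $t^{-2}$. If $|x|\le|\eta|$, then $f$ is
decreasing. Otherwise it decreases to $\log(2|x\eta|/|z|^2)\ge\log|\eta/x|$, and
then increases to zero. Hence
$$|F_0(z)|\le e^{U(z)+J_n}\max\{1,|x/\eta|\}.$$
As $|F_0(z)|\le F_0(i|z|)$, the type of $F_0$ is at most $d$. The zeros being
real, $|F_0(x+i\eta)|$ increases with $|\eta|$, and the stated bound follows
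from (\ref{Ubound}). Finally, by (\ref{axis}),
$$\sum_jx_j^{-2}\le\int t^{-2}dm(t)=\lim_{s\to0}\frac{U(is)-U(0)}{s^2}
=\frac{\partial_\eta V(iy)}{2y}\le\frac d{2y}\to0,$$
so that $F_0\to1$ uniformly on compact sets.\hfill$\Box$

\medskip{\sc Proof of Theorem~5.} For the stated $y$ and $N$,
$$J(y,N)=\frac2\pi\left\{\pi\gamma N+\alpha y\log\cot\frac{\pi\gamma}2\right\}
-dy=2\gamma N.$$
Since $y\asymp\log n$, we get $\varepsilon_n\asymp(n\log n)^{-\gamma}/\log n$,
and Theorem~1 gives the upper bound.

In view of (\ref{smooth}), it remains to prove that
$R_n(W)\ge cn^{-\gamma}(\log n)^{-1-\gamma}$. A change of the time unit affects
only the constants and preserves $d/\alpha$, so we take $\alpha=\pi/2$. Let
$\tau\sim(\log n)/\pi$ be the large root of $e^{\pi\tau/2}=\sqrt{n\tau}$, and put
$$u(t)=n^{-1/2}p(t)\cosh\{\tau\Theta(t)\},\quad p(t)=t^2e^{-t^2}\cosh t,\quad
\Theta(t)=\arccos\frac{\cosh t}{\cosh d}.$$
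The function $\cosh(\tau\arccos\zeta)$ is analytic off $(-\infty,-1]$, and is
bounded for $\re\zeta\ge0$. Hence $u$ is analytic and rapidly decreasing in the
strip $|\im t|\le\pi/2$. For real $|t|\ge d$, the number $\Theta(t)$ is
imaginary, so that $|u(t)|\le n^{-1/2}p(t)$. Also $u(0)=0$. This gives condition
(iii) of Lemma~3. On $[-d,d]$, the function $\Theta$ has a unique,
non-degenerate maximum at zero, with $\Theta(0)=\frac\pi2(1-2\gamma)$. Thus
$$n^{-1/2}e^{\tau\Theta(0)}=n^{-\gamma}\tau^{1/2-\gamma}\to0,$$
which gives (ii). Since $p(t)\sim t^2$ at zero and $\gamma<\frac12$, Laplace's
method gives
$$v(\lambda)=\frac1{2\pi}\int u(t)\cos\lambda t\,dt
\asymp n^{-\gamma}\tau^{1/2-\gamma}\tau^{-3/2}
\asymp n^{-\gamma}(\log n)^{-1-\gamma}.$$

To verify (i), let $\mu\ge0$ and move the integral defining $v(\mu)$ to the line
$t=x-i\pi/2$. There $\Theta=\pi/2+i\omega(x)$, where
$$\omega(x)={\rm arsinh}\frac{\sinh x}{\cosh d},\qquad
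\omega''(x)=\frac{\sinh^2d\,\sinh x}{(\cosh^2d+\sinh^2x)^{3/2}}.$$
With $p_0(x)=p(x-i\pi/2)$, it follows that
$$|v(\mu)|\le ce^{-\pi\mu/2}\left\{1+\sqrt\tau\left|\int p_0(x)
e^{i(\tau\omega(x)-\mu x)}dx\right|\right\}.$$
By van der Corput's lemma (Stein, 1993, Chapter VIII), the integral over an
interval $I$ is at most
$c(\tau\inf_I|\omega''|)^{-1/2}(\sup_I|p_0|+\int_I|p_0'|)$, uniformly in $\mu$.
We have
$$|\omega''(x)|\ge c\min\{|x|,1\}e^{-2|x|},\quad|p_0(x)|\le c|x|e^{-x^2/2},
\quad|p_0'(x)|\le ce^{-x^2/2}.$$
Summing over the intervals $2^j\le\pm x\le2^{j+1}$, $j\in\mathbb Z$, we find
that the whole integral is at most $c\tau^{-1/2}$. Hence
$|v(\mu)|\le ce^{-\pi|\mu|/2}$, and Lemma~3 completes the proof.\hfill$\Box$

\medskip{\sc Proof of Theorem~6.} Write $B=B_n$. Since $J(B,N)=N-dB$, Theorem~1
with $y=B$ and $N=\frac12\log n$ gives
$R_n(W_B)\le c\{n^{-q/(2q+1)}+n^{-1/2}e^{dB}\}$.

The bound (\ref{smooth}) holds uniformly in large $B$. Fix a small $\delta>0$,
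put $d_1=d-\delta$ and $\Lambda=B-4$, and let
$$F(z)=\sigma_n\,\frac{\cos(d_1\sqrt{z^2-\Lambda^2})}{\cosh(d_1\Lambda)}\,
\varphi_1(\delta z),\qquad\sigma_n=\min\{1,n^{-1/2}\cosh(d_1\Lambda)\}.$$
The fraction is entire of type $d_1$ and is bounded by 1 on the real line. By
Bernstein's inequality, its $j$th derivative is bounded there by $d_1^j$. For
$|x|\ge\Lambda$, the $j$th derivative of its numerator is $O(|x|^j)$ uniformly in
$\Lambda$, because each derivative of $\cos\sqrt s$ is bounded for $s\ge0$. As
$\varphi_1$ and its derivatives decrease rapidly, Lemma~4 applies with a constant
$A$ that does not depend on $n$. The fraction tends to 1 uniformly on compact
sets. Hence $F(\lambda)+\lambda F'(\lambda)\ge\sigma_n/2$ for small $\delta$ and
large $n$, and
$$R_n(W_B)\ge c_\delta\min\{1,n^{-1/2}e^{(d-\delta)B}\}.$$
Since $\delta$ is arbitrarily small, both assertions follow.\hfill$\Box$

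\medskip{\sc Proof of Corollary~1.} This $W$ satisfies Assumption 2A, and
$W'(s)\sim\alpha/\log s$. Let $y$, $N$, $Q$ and $\Lambda$ be as in the proofs of
Theorem~4 and Lemma~5, so that $\log\Lambda\sim\log\log n$. For any fixed $L>1$,
the range $y\le s\le Ly$ contributes $o(1)$ to (\ref{deriv}). The equation
$J'(y)=0$ therefore gives
$\frac{2\alpha}\pi\log(\log\Lambda/\log y)\to d$, that is,
$\log y\sim\sigma\log\log n$. On the one hand,
$$J_n\le\frac2\pi\int_0^{\pi/2}\min\{\alpha y\sec\theta,N\}d\theta\le cy\log N.$$
On the other hand, $Q(s)-sQ'(s)$ is non-decreasing, so that
$$J_n=J(y)-yJ'(y)\ge W(y)-yW'(y)\ge cy/\log^2y.$$
Thus $J_n=(\log n)^{\sigma+o(1)}$, and Theorem~4 applies.\hfill$\Box$

\section*{References}
\begin{description}
\item {\sc Batenkov, D., Demanet, L.} and {\sc Mhaskar, H.~N.} (2019). Stable
soft extrapolation of entire functions. {\it Inverse Problems} 35, 015011.

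\item {\sc Brillinger, D.~R.} (2001). {\it Time Series: Data Analysis and
Theory}. Philadelphia: SIAM.

\item {\sc Buchhave, P., Velte, C.~M.} and {\sc George, W.~K.} (2014). The
effect of dead time on randomly sampled power spectral estimates. {\it Exp.
Fluids} 55, 1680.

\item {\sc Demanet, L.} and {\sc Townsend, A.} (2019). Stable extrapolation of
analytic functions. {\it Found. Comput. Math.} 19, 297--331.

\item {\sc Frisch, U.} and {\sc Morf, R.} (1981). Intermittency in nonlinear
dynamics and singularities at complex times. {\it Phys. Rev. A} 23, 2673--2705.

\item {\sc Hayman, W.~K.} and {\sc Kennedy, P.~B.} (1976). {\it Subharmonic
Functions}, Vol.~1. London: Academic Press.

\item {\sc Ingham, A.~E.} (1936). Some trigonometrical inequalities with
applications to the theory of series. {\it Math. Z.} 41, 367--379.

\item {\sc Koosis, P.} (1988, 1992). {\it The Logarithmic Integral}, Vols.~I
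and~II. Cambridge: Cambridge University Press.

\item {\sc Masry, E.} (1978). Poisson sampling and spectral estimation of
continuous-time processes. {\it IEEE Trans. Inf. Theor.} 24, 173--183.

\item {\sc Mhaskar, H.~N.} and {\sc Saff, E.~B.} (1985). Where does the sup norm
of a weighted polynomial live? {\it Constr. Approx.} 1, 71--91.

\item {\sc Shapiro, H.~S.} and {\sc Silverman, R.~A.} (1960). Alias-free
sampling of random noise. {\it J. Soc. Indust. Appl. Math.} 8, 225--248.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010a). Consistent estimation
of non-bandlimited spectral density from uniformly spaced samples. {\it IEEE
Trans. Inf. Theor.} 56 (arXiv:0906.5045).

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2010b). Asymptotic
distribution of a consistent cross-spectrum estimator based on uniformly spaced
samples of a non-bandlimited process. arXiv:1006.1575.

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2011a). Effect of
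inter-sample spacing constraint on spectrum estimation with irregular sampling.
{\it IEEE Trans. Inf. Theor.} 57 (arXiv:1004.4686).

\item {\sc Srivastava, R.} and {\sc Sengupta, D.} (2011b). Bandlimited spectrum
estimation under the constraint of a minimum inter-sample spacing. Technical
Report ASD/2011/1, Indian Statistical Institute, Kolkata.

\item {\sc Stein, E.~M.} (1993). {\it Harmonic Analysis}. Princeton: Princeton
University Press.

\item {\sc Trefethen, L.~N.} (2020). Quantifying the ill-conditioning of
analytic continuation. {\it BIT Numer. Math.} 60, 901--915.

\item {\sc Tsybakov, A.~B.} (2009). {\it Introduction to Nonparametric
Estimation}. New York: Springer.
\end{description}

\end{document}
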